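\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cv}[1]{\operatorname{conv}(#1)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Convex Hulls of Quadratically Parameterized Sets\\
With a Constraint of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V$ be the image of a set $T\subseteq\re^n$ under a quadratic map.
Nie proved that the closed convex hull of $V$ is a projected spectrahedron
when $T$ is defined by one quadratic constraint.
We remove the restriction on the degree of the constraint.
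For a generic compact algebraic surface $T\subset\re^3$ of any degree,
we prove that $\cv{V}$ is a projected spectrahedron for every quadratic map
if and only if each component of $T$ bounds a convex body.
For $n\ge4$, one nondegenerate saddle point of a constraint hypersurface
that is not a quadric destroys this property, for equations and inequalities alike.
So convexity remains necessary for smooth compact hypersurfaces.
For $n\ge5$ it is not sufficient.
\end{abstract}

\section{Introduction}

Minimizing quadratic functions over a semialgebraic set $T\subseteq\re^n$
amounts to minimizing linear functions over convex hulls of sets of the form
\begin{equation}\label{V}
V=\{(f_1(x),\ldots,f_m(x)):\,x\in T\},\qquad \deg f_i\le2 .
\end{equation}
This is a semidefinite program when the hull is a \emph{projected spectrahedron},
that is, a linear image of the solution set of a linear matrix inequality.
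We call $T$ \emph{quadratically representable} if $\overline{\cv{V}}$
is a projected spectrahedron for every $m$ and every choice of the $f_i$ in \eqref{V}.
For compact $T$ the closure is superfluous.

The main theorem of Nie \cite{Nie} shows that a set defined by one quadratic
equation or inequality is quadratically representable, by means of the first order
moment relaxation; see also \cite{FN,SZ}.
Later extensions allow several quadratic constraints in special position
\cite{AKW,YAB,ZOY}.
Varieties of minimal degree are quadratically representable by
Blekherman, Smith and Velasco \cite{BSV}, but the only nonlinear hypersurfaces
among them are quadrics.
For constraints of higher degree, two general positive results are available.
Scheiderer \cite{Sch1} proved that the closed convex hull of any one dimensional
semialgebraic set is a projected spectrahedron, which settles one equation in $\re^2$.
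Helton and Nie \cite{HN1,HN2} treated smooth positively curved convex bodies,
which corresponds to \emph{linear} $f_i$.
In the negative direction, Scheiderer \cite{Sch2} found an obstruction to
semidefinite representability. It has been applied to Veronese varieties \cite{Sch2},
separable states \cite{Faw}, Grassmannians \cite{BKM} and orthants \cite{BKT}.
These results do not decide the case of one constraint of degree above two
in three or more variables.

In this paper we show that curvature governs this case.
For $n\ge4$, a hypersurface with a nondegenerate saddle point is quadratically
representable only if it is a quadric near that point, and the same holds for either side of it.
For $n=3$, an ordinary parabolic point is an obstruction (Section~2).
Our main result is that a generic compact surface in $\re^3$, of any degree,
is quadratically representable if and only if its components are convex (Section~3).
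The analogous statement is false for every $n\ge5$ (Section~4).
We do not decide the cases of convex hypersurfaces in $\re^4$ and of solid convex
bodies in $\re^3$. Unlike \cite{Nie}, our proof gives no bound on the size of the representation.

\bigskip
\noindent{\it Notations}\,
As in \cite{Nie}, $S(g)=\{x\in\re^n:g(x)\ge0\}$ and $E(g)=\{x\in\re^n:g(x)=0\}$.
The cone of polynomials of degree at most two that are nonnegative on $T$ is $\mc{P}(T)$.
Quadratic and quartic polynomials may have smaller degree, and SOS means sum of squares.
A property holds for \emph{generic} $g$ of degree $e$ if it holds outside a proper
algebraic subset of the space of coefficients.
A compact connected hypersurface is \emph{convex} if it bounds a convex body.
The Euclidean norm is written $|\cdot|$ for vectors and $\|\cdot\|$ for coefficients of polynomials.

\section{Nonconvex constraints}

Suppose $g$ is a polynomial and $x^0\in E(g)$ satisfies $\nabla g(x^0)\ne0$.
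In suitable affine coordinates $x=(z,y)\in\re^{n-1}\times\re$ centered at $x^0$,
the set $E(g)$ is locally a graph
\begin{equation}\label{graph}
y=h(z)=a(z)+c(z)+O(|z|^4),
\end{equation}
with a quadratic form $a$ (the second fundamental form) and a cubic form $c$.
We call $x^0$ a \emph{nondegenerate saddle point} if $a$ is nondegenerate and indefinite.
For $n=3$, we call $x^0$ an \emph{ordinary parabolic point} if $a$ has rank one
and $c$ does not vanish on its kernel.

\begin{theorem}\label{thm:neg}
\begin{itemize}
\item[(i)] Let $n\ge4$. Suppose $E(g)$ has a nondegenerate saddle point,
no neighborhood of which in $E(g)$ is contained in a quadric.
Then neither $E(g)$ nor $S(g)$ is quadratically representable.
\item[(ii)] Let $n=3$. If $E(g)$ has an ordinary parabolic point,
then $E(g)$ is not quadratically representable.
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first two are versions of Scheiderer's obstruction
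\cite{Sch2}; see also \cite{BKM,Faw,GPT}.
Recall that projected spectrahedra are preserved by affine images and preimages,
finite intersections, closures and duality \cite{GN,Sch2}.

\begin{lemma}\label{lem:dual}
A nonempty semialgebraic set $T$ is quadratically representable if and only if
$\mc{P}(T)$ is a projected spectrahedron. In that case there is a finite dimensional
space $U$ of locally bounded semialgebraic functions on $T$ such that
every $f\in\mc{P}(T)$ is a sum of squares of elements of $U$.
\end{lemma}

\begin{proof}
Let $K=\overline{\cv{V}}$, where the $f_i$ are all monomials of degree one and two.
Every other hull is the closure of an affine image of $K$.
The cone $\mc{P}(T)$ consists of the affine functions nonnegative on $K$,
and $K$ is an affine section of its dual cone. This gives the equivalence.

Write $\mc{P}(T)=\{f_\xi:A(\xi)\succeq0\}$, with $f_\xi$ and $A(\xi)$ affine in $\xi$.
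Restricting to the affine hull of the feasible set and removing the common kernel,
we may assume strict feasibility.
For $x\in T$, semidefinite duality gives $Z(x)\succeq0$ and $t(x)\ge0$ with
$f_\xi(x)=\operatorname{tr}(A(\xi)Z(x))+t(x)$ for all $\xi$.
They can be chosen semialgebraically in $x$.
So each $f\in\mc{P}(T)$ is a sum of squares of linear combinations of $\sqrt t$
and the entries of $Z^{1/2}$. Each combination that occurs is bounded by $\sqrt f$.
Let $U$ be their span.
\end{proof}

\begin{lemma}\label{lem:zoom}
Let $U$ be as above. Let $\Omega$ be a ball about $0\in\re^k$, or its half $\zeta_k>0$.
Let $\phi:\Omega\to T$ be a map such that $u\circ\phi$ extends analytically to $0$ for all $u\in U$.
Fix positive integers $w_i$ and put $\eps\cdot\zeta=(\eps^{w_1}\zeta_1,\ldots,\eps^{w_k}\zeta_k)$.
If $f_\eps\in\mc{P}(T)$ and $f_\eps(\phi(\eps\cdot\zeta))$ converges uniformly on $\Omega$
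to a polynomial $p$ as $\eps\downarrow0$, then $p$ is SOS.
\end{lemma}

\begin{proof}
Choose a basis $u_1,\ldots,u_N$ of the germs $U\circ\phi$ whose lowest weighted
homogeneous parts $v_i$, of degrees $d_i$, are linearly independent.
The vector $v_\eps=(\eps^{-d_i}u_i(\eps\cdot\zeta))_i$ tends to $v=(v_i)_i$ uniformly, and
$f_\eps(\phi(\eps\cdot\zeta))=v_\eps^TG_\eps v_\eps$ with $G_\eps\succeq0$.
Since $\int_\Omega vv^T\succ0$, integration shows that $G_\eps$ is bounded.
Any limit point $G\succeq0$ satisfies $p=v^TGv$.
\end{proof}

For $b\in\{1/2,\,2\}$, define
\[
\Psi_b(\zeta_1,\zeta_2,\xi)=\zeta_1^2+(\zeta_2-b)^2+(\xi+1)^2-\tfrac1{16},\qquad
p_b(\zeta_1,\zeta_2)=\Psi_b(\zeta_1,\zeta_2,\zeta_1^2-\zeta_2^3).
\]
On the ball $\Psi_{1/2}\le0$ we have $\xi\le-3/4<-27/64\le\zeta_1^2-\zeta_2^3$.
On the ball $\Psi_2\le0$ we have $\xi\ge-5/4>-5>\zeta_1^2-\zeta_2^3$.
So these balls lie strictly below and strictly above the surface $\xi=\zeta_1^2-\zeta_2^3$.
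The next lemma uses the classical degree argument on a curve with a real point
at infinity (cf.\ \cite{Sch3}).

\begin{lemma}\label{lem:cubic}
The polynomial $p_2$ is not SOS, and $p_{1/2}(\zeta_1,\tau^k)$ is not SOS for any $k\ge1$.
\end{lemma}

\begin{proof}
Suppose $p_b(\zeta_1,\tau^k)$ is SOS, and put $w=\tau^{3k}-1$.
Reduce modulo $\zeta_1^2-w$ and take the part that is even in $\zeta_1$. This gives
\[
w+(\tau^k-b)^2-\tfrac1{16}=\sigma_0+w\sigma_1
\]
with $\sigma_0,\sigma_1$ SOS in $\re[\tau]$.
Leading coefficients on the right cannot cancel, so $\sigma_1$ is a constant $\beta\le1$, and
$\sigma_0=(1-\beta)w+(\tau^k-b)^2-1/16$.
For $b=1/2$ this is negative where $\tau^k=1/2$.
For $b=2$ and $k=1$, the cubic term forces $\beta=1$, and then $\sigma_0(2)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Suppose the set $T$ in question is quadratically representable, and take $U$ from Lemma~\ref{lem:dual}.

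(i) The Pick--Berwald theorem \cite{NS} says that a connected hypersurface of dimension
at least two, on which $a$ is everywhere nondegenerate and divides $c$, lies in a quadric.
Also, semialgebraic functions on $E(g)$ are analytic on a dense open set near $x^0$.
After moving $x^0$ slightly, we may therefore assume that $a$ does not divide $c$
and that the elements of $U$, restricted to $E(g)$, are analytic at $x^0$.

The form $a$ is indefinite of rank at least three.
So it is irreducible, and its real zeros are Zariski dense in its complex zeros.
Hence some real $v$ has $a(v)=0$ and $c(v)\ne0$.
Choose $v'$ orthogonal to $v$ with respect to $a$, with $a(v')\ne0$.
Take multiples of $v',v$ as the first two basis vectors, and change the sign of $y$ if needed.
With $z=(z_1,z_2,z'')$ and weights $3,2$ for $z_1,z_2$, we get
\begin{equation}\label{cusp}
h(z_1,z_2,0)=z_1^2-z_2^3+\text{terms of weight at least }7 .
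\end{equation}
Put
\begin{equation}\label{feps}
f_\eps=\Psi_b(z_1/\eps^3,\,z_2/\eps^2,\,y/\eps^6)+|z''|^2/\eps^{14}.
\end{equation}
The set $\{f_\eps<0\}$ shrinks to $x^0$. On it $z''=O(\eps^7)$, so
$h(z)=z_1^2-z_2^3+o(\eps^6)$.
For small $\eps$, this set thus lies strictly below the graph if $b=1/2$, and strictly above it if $b=2$.
For one of these values it misses $T$, and then $f_\eps\in\mc{P}(T)$.
Lemma~\ref{lem:zoom}, applied to the graph over $z''=0$ with weights $(3,2)$,
shows that $p_b$ is SOS. This contradicts Lemma~\ref{lem:cubic}.

(ii) At any ordinary parabolic point we can arrange \eqref{cusp}, now without $z''$.
Then $\partial_{z_2}\det\nabla^2h(0)\ne0$.
So the nearby parabolic points are ordinary and form a smooth curve
$\Gamma=\{z_2=\gamma(z_1)\}$ with $\gamma(0)=0$.
The elements of $U$ are given by algebraic functions, whose poles, branching and
changes of formula are confined to an algebraic curve.
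Move $x^0$ along $\Gamma$ so that this curve has no branch other than $\Gamma$ at $x^0$,
and choose the coordinates there.
By the Abhyankar--Jung theorem \cite{PR}, such functions are Laurent series in a root of $z_2-\gamma(z_1)$.
Thus, for some $k$, the map
\[
\phi(\sigma,\tau)=\big(\sigma,\ \tau^k+\gamma(\sigma),\ h(\sigma,\tau^k+\gamma(\sigma))\big),\qquad\tau>0,
\]
makes each $u\circ\phi$ meromorphic with poles only on $\tau=0$.
Being bounded, $u\circ\phi$ is analytic at $0$.
As in (i), the polynomials \eqref{feps} with $b=1/2$ lie in $\mc{P}(T)$.
Moreover $f_{\eps^k}(\phi(\eps^{3k}\sigma,\eps^2\tau))\to p_{1/2}(\sigma,\tau^k)$.
Lemmas~\ref{lem:zoom} and~\ref{lem:cubic} again give a contradiction.
\end{proof}

\begin{cor}\label{cor:convex}
Let $n\ge4$, and suppose $E(g)$ or $S(g)$ is quadratically representable.
\begin{itemize}
\item[(i)] If $E(g)$ is compact and $\nabla g\ne0$ on it, then each of its components is convex.
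\item[(ii)] If $g$ defines a nonsingular complex projective hypersurface of degree $e\ge3$, then $e$ is even.
\end{itemize}
\end{cor}

\begin{proof}
(i) A component has a point where $a$ is definite, so by analyticity $a$ is nondegenerate on a dense subset of it.
If the component is not an ellipsoid, Theorem~\ref{thm:neg} shows that $a$ is definite on that subset.
Then all sectional curvatures are nonnegative, and a compact hypersurface with this property is convex \cite{Sac}.

(ii) Let $Z$ be the zero set of the homogenization of $g$ in the unit sphere of $\re^{n+1}$.
The Gauss map of a nonsingular hypersurface is finite, so $a$ is nondegenerate on a dense subset of $Z$.
By Theorem~\ref{thm:neg} it is definite there, and so $Z$ has sectional curvatures at least one.
By \cite{dCW}, each component of $Z$ bounds a convex body in an open hemisphere.
The components thus come in antipodal pairs, and a generic great circle meets each in zero or two points.
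So a generic real line contains an even number of real zeros of $g$.
\end{proof}

\begin{exm}
Let $g=x_4-x_1x_2-x_3^2-\theta x_1^3$.
For $\theta=0$, both $E(g)$ and $S(g)$ are quadratically representable by \cite{Nie}.
For $\theta\ne0$ neither is, since $g$ is an irreducible cubic and the origin is a nondegenerate saddle point.
\qed
\end{exm}

\section{Convex surfaces}

Suppose now that $n=3$ and $T=E(g)$. Here convexity is also sufficient.

\begin{theorem}\label{thm:main}
Let $g\in\re[x_1,x_2,x_3]$ be generic of any degree $e$,
and suppose $T=E(g)$ is nonempty and compact. The following are equivalent.
\begin{itemize}
\item[(a)] For all quadratic $f_1,\ldots,f_m$, the set $\cv{V}$ is a projected spectrahedron.
\item[(b)] Every connected component of $T$ is convex.
\end{itemize}
\end{theorem}

Compactness forces $e$ to be even. For $e=2$, the set $T$ is an ellipsoid and (a) holds by \cite{Nie}.
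So let $e\ge4$. The genericity that we use consists of three conditions.
\begin{itemize}
\item[(C1)] The complex projective surface $X$ defined by $g$ is nonsingular,
and every irreducible curve of degree at most $e$ on $X$ is, as a divisor, a plane section.
\item[(C2)] At any point of positive curvature, with coordinates \eqref{graph}, the following holds.
Let $f$ be a quadratic polynomial, not a multiple of $y^2$, whose Taylor series
$f(z,h(z))=F_4+F_5+\cdots$ has no terms of degree below four.
Then $F_4$ is not divisible by $a$, $F_4$ is not a square,
and $F_5$ is nonzero at each multiple real root of the binary form $F_4$.
\item[(C3)] If the curvature of $T$ vanishes somewhere, then $T$ has an ordinary parabolic point.
\end{itemize}

\begin{lemma}\label{lem:gen}
A generic $g$ of degree $e\ge4$ satisfies (C1)--(C3).
\end{lemma}

\begin{proof}
By the Noether--Lefschetz theorem \cite{GH}, all curves on $X$ are complete intersections
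unless $g$ lies in a countable union of proper subvarieties.
Curves of degree at most $e$ form finitely many algebraic families.
So (C1) fails on a constructible set, which therefore lies in one proper subvariety.

For the other conditions we count dimensions among pairs $(g,x^0)$ with $x^0\in E(g)$.
A semialgebraic set of pairs of codimension three has no member over a generic $g$.
One of codimension two has finitely many.

For (C3), note that $a$ and $c$ can be arbitrary, and that $a=0$ has codimension three.
If $a=z_1^2$, the differential of $\det\nabla^2h$ is given by the coefficients of $z_2^3$ and $z_1z_2^2$ in $c$.
So, generically, the points of zero curvature form a smooth curve, and all but finitely many are ordinary.

For (C2), normalize $g=Q+g_3+g_4+\cdots$, where $g_j$ is a form of degree $j$ and
$Q=|z|^2-y+y\cdot(\text{linear form})$.
The quadratics that vanish to order at least three on $T$ at $0$ are spanned by $y^2,yz_1,yz_2,Q$.
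Their cubic terms are $0,az_1,az_2,-g_3(z,0)$.
So an $f$ as in (C2) exists only if $g_3(z,0)=a\lambda$ for a linear form $\lambda(z)$,
a condition of codimension two.
Then $f$ is a multiple of $Q+y\lambda+\kappa y^2$ for some $\kappa\in\re$,
and on $T$ this equals $\kappa y^2+y\lambda-g_3-g_4-\cdots$.
Write $g_4=\gamma_4(z)+y\gamma_3(z)+y^2(\cdots)$. Then
\[
F_4=\kappa a^2-\gamma_4+(\text{terms free of }\kappa,\gamma_3,\gamma_4),\qquad
F_5=-a\gamma_3+(\text{terms free of }\gamma_3).
\]
Binary quartic forms have dimension five, while squares and multiples of $a$ each have dimension three.
So for generic $\gamma_4$ the first two requirements hold for all $\kappa$ and both signs of $f$.
Multiple real roots then occur for only finitely many $\kappa$, namely at the critical points
of the nonconstant function $F_4/a^2$.
As $a\ne0$ at these roots, a generic $\gamma_3$ makes $F_5$ nonzero at all of them.
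Thus (C2) fails in codimension at least three.
\end{proof}

The main task is to write all $f\in\mc{P}(T)$ as sums of squares near a given point of $T$,
with a degree bound independent of $f$.
The difficulty is that $f$ can have several zeros, or a whole curve of zeros, arbitrarily close together.

Fix a point of $T$ and coordinates \eqref{graph}.
Let $\mc{Q}_j$ be the cone of quadratic polynomials that agree on $T$ with
\[
\sigma_0+(j^{-2}-|x|^2)\,\sigma_1
\]
for some SOS polynomials $\sigma_0,\sigma_1$ of degree at most $2j$.
These cones are projected spectrahedra, and $\mc{Q}_j\subseteq\mc{Q}_{j+1}$.

We work with sequences indexed by $\nu$. We usually omit the index, and we pass to subsequences freely.
Let $\mc{O}_\rho$ be the Banach algebra of real power series $\sum c_\alpha z^\alpha$
with norm $\sum|c_\alpha|\rho^{|\alpha|}$.
A sequence of analytic germs $F$ is \emph{bounded} if it is bounded in some $\mc{O}_\rho$.
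After shrinking $\rho$ it then has a convergent subsequence, whose limit we denote by $F^*$.
A sequence of polynomials is \emph{bounded} if its degrees and coefficients are bounded.
For convergent sequences, the implicit function theorem, the Morse lemma and Weierstrass preparation
produce bounded sequences whenever their hypotheses hold in the limit.
We also use the following consequence of the open mapping theorem.
\begin{itemize}
\item[($*$)] If operators between Banach spaces converge in norm to a surjection,
then for large $\nu$ every $F$ has a preimage of norm at most $C\|F\|$, with $C$ independent of $\nu$.
\end{itemize}
We call $\sum_{i=1}^rs_i^2$ a \emph{good sum} if the $s_i$ are convergent sequences of germs
and the $s_i^*$ have no common complex zero in a punctured neighborhood of $0$.

The next lemma passes from analytic to polynomial squares.
Truncating squares and absorbing the error is familiar from local rings \cite{Sch4}.
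Here it has to be done uniformly.

\begin{lemma}\label{lem:alg}
Let $f=l^2+\eta B$, where $0<\eta\le1$ and $l,B$ are bounded sequences of affine
and quadratic polynomials in $x$. Suppose that on $T$ near $0$,
\begin{equation}\label{normal}
f=(l+\eta k)^2+\eta\,\Sigma
\end{equation}
with $k$ a bounded sequence of germs and $\Sigma$ a good sum.
Then a subsequence of $f$ lies in one cone $\mc{Q}_j$.
\end{lemma}

\begin{proof}
Let $\Sigma=\sum s_i^2$. By the local Nullstellensatz, the ideal of the $s_i^*$ contains
all monomials of some degree $N\ge1$.
So for small $\rho$, each element of $\mc{O}_\rho$ is a combination of the $s_i^*$ plus a polynomial of degree below $N$.
Write $z_t^N=\sum u_{ti}s_i^*$, and apply ($*$) to the null sequence $\sum u_{ti}(s_i^*-s_i)$.
We obtain polynomials
\[
\pi_t=z_t^N+(\text{a polynomial in $z$ of degree below $N$ that tends to }0),\qquad t=1,2,
\]
which are combinations of the $s_i$ with bounded coefficients.
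Let $I=(\pi_1,\pi_2)$. All complex zeros of $I$ tend to $0$.
By ($*$) again, each bounded sequence of germs $F$ differs from a bounded sequence $\tilde F$ in $\re[z]$
by an element of $I^3\mc{O}_\rho$ with bounded coefficients.

Put $\pi_3=y-\tilde h(z)$ and $\pi=(\pi_1,\pi_2,\pi_3)$. Then $\pi(0)\to0$, and on $T$ we have
$\pi=Ms$ with $M$ a bounded matrix.
For a small fixed $\delta>0$, the vector $v=(\mathrm{Id}-\delta M^TM)^{1/2}s$ is bounded and
$\Sigma=|v|^2+\delta|\pi|^2$.
Define the bounded sequence of polynomials
\[
R=B-2l\tilde k-\eta\tilde k^2-|\tilde v|^2-\delta|\pi|^2 .
\]
By \eqref{normal}, $R(z,h(z))\in I^3\mc{O}_\rho$.
Let $J$ be the ideal generated by $\pi_1,\pi_2,\pi_3$ in the ring of bounded sequences of polynomials in $x$.
We claim that $R\in J^3+(g)$.

First let $A$ be any bounded sequence of polynomials with $A(z,h(z))\in I^3\mc{O}_\rho$.
The polynomial $A(z,\tilde h(z))$ belongs to $I^3$ locally at each complex zero of $I$, so it lies in $I^3\re[z]$.
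The products $z^\alpha\pi_1^{\beta_1}\pi_2^{\beta_2}$ with $\alpha_1,\alpha_2<N$ form a basis of $\re[z]$,
unitriangular with respect to degree, and those with $|\beta|\ge3$ span $I^3\re[z]$.
The coefficients of $A(z,\tilde h)$ in this basis are bounded. Hence
\begin{equation}\label{member}
A(z,\tilde h(z))\in J^3,\qquad A\in J^3+(\pi_3).
\end{equation}
This applies to $R$, so it remains to show that $\pi_3\in J^3+(g)$.
Write $g=g(z,\tilde h)+\pi_3G_1$. By \eqref{member} for $A=g$, we have $\pi_3G_1\in J^3+(g)$.
Since $G_1(0)\to\partial_yg(0)\ne0$, the germ $F=1/G_1(z,h(z))$ is bounded.
By \eqref{member} for $A=1-G_1\tilde F$, we have $1-G_1\tilde F\in J$.
Modulo $\pi_3G_1$, the element $\pi_3$ equals $\pi_3(1-G_1\tilde F)^2\in J^3$. The claim follows.

Consequently, on $T$,
\[
f=(l+\eta\tilde k)^2+\eta|\tilde v|^2+\eta\,\pi^T(\delta\,\mathrm{Id}+G)\pi,
\]
where $G=\sum G_\alpha x^\alpha$ is a bounded symmetric polynomial matrix with $G_0\to0$.
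For a fixed $\delta'>0$ and large $\nu$, the matrix $\delta\,\mathrm{Id}+G$ is a constant
positive semidefinite matrix plus $\sum_{\alpha\ne0}(\delta'\mathrm{Id}+G_\alpha x^\alpha)$.
Diagonalizing each $G_\alpha$ reduces us to the scalars $\delta'+tx^\alpha$ with $t$ bounded. With $r=1/j$,
\[
2\delta'(\delta'+tx^\alpha)=(\delta'+tx^\alpha)^2+t^2(|x|^{2|\alpha|}-x^{2\alpha})
+t^2(r^{2|\alpha|}-|x|^{2|\alpha|})+(\delta'^2-t^2r^{2|\alpha|}).
\]
For large $j$, each term is SOS or an SOS multiple of $r^2-|x|^2$, of bounded degree.
\end{proof}

The following lemma is the heart of the proof.
Hilbert \cite{Hil} showed that nonnegative quartic polynomials in two variables are SOS.
We show that this survives analytic perturbations at arbitrarily small scales.

\begin{lemma}\label{lem:quartic}
Let $\eps>0$ tend to $0$, let $0<\eta\le1$, and suppose that
\[
F(w)=\eps^4P(w/\eps)+\eta W(w)
\]
is nonnegative on a fixed neighborhood of $0\in\re^2$.
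Here $W$ is a bounded sequence of germs of order at least five, and the quartic polynomials $P$
converge to $P^*$, whose part of degree four is positive definite.
\begin{itemize}
\item[(I)] Suppose $\eta=1$, and $P^*$ has no real zero of order four and does not vanish on an ellipse.
Then a subsequence of $F$ is a good sum.
\item[(II)] Suppose $\eta\to0$ and $P=(|\zeta|^2-1)^2+\eta P_1$, where $P_1$ converges to a polynomial
that is not identically zero on the unit circle. Then along a subsequence
$F=(|w|^2-\eps^2+\eta k)^2+\eta\Sigma$, with $k$ bounded and $\Sigma$ a good sum.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\hat F(\zeta)=\eps^{-4}F(\eps\zeta)$. Then $|\hat F-P|\le C\eta\eps|\zeta|^5$.
So $\hat F-P=o(\eta)$ uniformly on the growing discs $D=\{|\zeta|\le\eps^{-1/10}\}$,
and there are constants $R_0,c_0>0$ with $\hat F\ge c_0|\zeta|^4$ for $\zeta\in D$, $|\zeta|\ge R_0$.
In Steps 1 and 2 we assume that there are nonnegative quartic polynomials $p$ with
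\begin{equation}\label{compare}
\hat F/2\le p\le2\hat F\quad\text{on }D.
\end{equation}
Step 3 shows that this assumption always holds.

\smallskip
\noindent\emph{Step 1: two dominated quadratics.}
Call a convergent sequence $q$ of quadratic polynomials \emph{dominated} if $\eta q^2\le C\hat F$ on $D$
for some constant $C$. It suffices to check this for $|\zeta|\le R_0$.
The limits of dominated sequences form a vector space $\mc{L}$.
We show that $\mc{L}$ has two elements whose parts of degree two are coprime.

It is enough to find $\lambda^*\in\mc{L}$ with a definite part of degree two,
and $r^*\in\mc{L}$ that is not a multiple of $\lambda^*$.
Indeed, if their parts of degree two are not coprime, we subtract a multiple of $\lambda^*$
and assume that $r^*\ne0$ is affine.
If $r^*$ is constant, then $\hat F/\eta$ is bounded away from zero on $|\zeta|\le R_0$, and $\mc{L}$ contains all quadratics.
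Otherwise we may take $r^*=\zeta_1-t$ after a rotation and scaling.
For large $R_1\ge R_0$, division by $r^*$ and then by $\lambda^*(t,\zeta_2)$ shows that every element
of $\mc{O}_{R_1}$ is affine modulo $(\lambda^*,r^*)$.
Let $\lambda,r$ be dominated sequences with these limits.
By ($*$), $r^*-r=u\lambda+u'r+r'$, where $u,u',r'\to0$ and $r'$ is affine.
So the affine sequence $r^*-r'=u\lambda+(1+u')r$ is dominated, and so is its square.
Now $\lambda^*$ and $(r^*)^2$ are the required elements.

In case (I), Hilbert's theorem gives $p=\sum r_i^2$ with convergent quadratics $r_i$.
Then $r_i^*\in\mc{L}$ and $P^*/2\le\sum(r_i^*)^2\le2P^*$ on $\re^2$.
So the parts of degree two of the $r_i^*$ have no common real root.
If they have no common factor, two generic combinations are coprime.
Otherwise they are multiples of one definite form, and one of the $r_i^*$ can serve as $\lambda^*$.
We are done unless all $r_i^*$ are multiples of $\lambda^*$.
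In that case $P^*$ is comparable to $(\lambda^*)^2$.
By hypothesis the real zero set of $\lambda^*$ is neither a point nor an ellipse, so it is empty.
Then $P^*>0$ and $1\in\mc{L}$.

In case (II), put $\lambda^*=|\zeta|^2-1$. Hilbert's theorem and an orthogonal change of the squares give
\begin{equation}\label{rotate}
p=(\alpha\lambda^*+r_0)^2+\sum_{i\ge1}r_i^2,\qquad\alpha\ge0,
\end{equation}
where no $r_i$ contains the monomial $\zeta_2^2$.
Such quadratics are determined by their values on the unit circle, where $p=O(\eta)$.
Hence all $r_i=O(\sqrt\eta)$.
Evaluation at $0$ shows that $\alpha$ is bounded above and away from zero, so $\lambda^*\in\mc{L}$.
Since $\hat F\ge0$, the limit $P_1^*$ is positive at some point of the circle.
On a fixed neighborhood of that point, $\hat F/\eta$ is bounded away from zero,
while $\alpha\lambda^*+r_0$ has a zero.
So some $r_i/\sqrt\eta$ with $i\ge1$ has a nonzero limit, which serves as $r^*$.

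\smallskip
\noindent\emph{Step 2: a better comparison.}
Let $q=(q_1,q_2)$ be dominated sequences whose limits have coprime parts $q_1^0,q_2^0$ of degree two.
Then $q^\sharp(w)=\eps^2q(w/\eps)$ tends to $q^0(w)$.
By coprimality, the six products $w_tq_i^0q_j^0$ with $i\le j$ are linearly independent,
so they span the binary quintic forms.
Thus every element of $\mc{O}_\rho$ is a quartic polynomial plus $(q^0)^THq^0$,
with $H$ symmetric and $H(0)=0$. By ($*$),
\[
W=(q^\sharp)^THq^\sharp+R,\qquad H\text{ bounded},\quad H(0)=0,\quad\deg R\le4 .
\]
The quartic $\hat R(\zeta)=\eps^{-4}R(\eps\zeta)=\eps^{-4}W(\eps\zeta)-q^TH(\eps\zeta)q$ tends to zero.
For a small fixed $\delta>0$, consider
\begin{equation}\label{pprime}
p'=\hat F-\eta\,q^T\big(\delta\,\mathrm{Id}+H(\eps\zeta)\big)q=P+\eta\hat R-\eta\delta|q|^2 .
\end{equation}
The second expression shows that $p'$ is a quartic polynomial,and that it is positive outside $D$ for large $\nu$.
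Since $q$ is dominated and $H(\eps\zeta)\to0$ uniformly on $D$, the first expression gives
\[
\hat F/2\le p'\le\hat F\quad\text{on }D.
\]
In particular $p'\ge0$ on $\re^2$.

\smallskip
\noindent\emph{Step 3: removing the assumption.}
Let $s$ be the least nonnegative number for which some nonnegative quartic $p$ satisfies
$(\hat F+s)/2\le p\le\hat F+s$ on $D$.
With $\theta=\max_D|\hat F-P|$, the choice $p=P+3\theta$ is admissible for the value $4\theta$.
So the minimum exists by compactness, and $s=o(\eta)$.
Suppose $s>0$ along a subsequence.
The functions $\hat F+s/2$ satisfy the hypotheses of the lemma, with $P+s/2$ in place of $P$,
and they satisfy \eqref{compare}.
Steps 1 and 2 then show that $s/2$ is admissible along a further subsequence, a contradiction.
So $s=0$ for large $\nu$, and \eqref{compare} holds.

\smallskip
\noindent\emph{Step 4: conclusion.}
By \eqref{pprime},
\[
F=\eps^4p'(w/\eps)+\eta\,\big|(\delta\,\mathrm{Id}+H)^{1/2}q^\sharp\big|^2 .
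\]
The last term is $\eta$ times a good sum, because $q_1^0,q_2^0$ are coprime.
By Hilbert's theorem $p'$ is a sum of squares of bounded quadratics $r$,
and the germs $\eps^2r(w/\eps)$ are bounded. This proves (I).
In case (II) we have $p'=(\lambda^*)^2+O(\eta)$. Write $p'$ in the form \eqref{rotate}.
As before $r_i=O(\sqrt\eta)$, so $(\alpha^2-1)\lambda^*+2\alpha r_0=O(\eta)$.
The coefficient of $\zeta_2^2$ gives $\alpha=1+O(\eta)$, and then $r_0=O(\eta)$. This proves (II).
\end{proof}

\begin{pro}\label{pro:local}
Assume (C1) and (C2), and let $0\in T$ be a point of positive curvature.
Then some $\mc{Q}_j$ contains every quadratic polynomial that is positive on $T$.
\end{pro}

\begin{proof}
Otherwise there are $f_\nu\notin\mc{Q}_\nu$, positive on $T$, that converge to some $f^*\ne0$.
We show that a subsequence satisfies the hypotheses of Lemma~\ref{lem:alg}, which is a contradiction.
Those hypotheses do not depend on the choice of coordinates.
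Put $F(z)=f(z,h(z))$. If $F$ is a good sum, they hold with $l=k=0$ and $\eta=1$.
This covers the case $F^*(0)>0$, where $F=(\sqrt F)^2$.
As $F^*\ge0$, it remains to treat the cases where $F^*$ has order two, or at least four.

\smallskip
\noindent\emph{Order two.}
We use the following remark. Let $\varphi(z_1)\ge0$ be a convergent sequence of germs with $\varphi^*\not\equiv0$.
By Weierstrass preparation, $\varphi$ is a positive unit times a nonnegative monic polynomial.
So it is a sum of two squares of bounded germs.

Assume $\partial_{z_2}^2F^*(0)>0$, and let $z_2=\psi(z_1)$ solve $\partial_{z_2}F=0$.
Then $F=(z_2-\psi)^2\omega+\varphi(z_1)$ with $\omega^*(0)>0$ and $\varphi\ge0$.
If $\varphi^*\not\equiv0$, this is a good sum by the remark.

If $\varphi^*\equiv0$, then $f^*$ vanishes doubly along a curve of $X$, of degree at most $e$.
By (C1), $f^*$ is the square of an affine function, which we may take to be $z_2$.
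Completing the square gives
\[
f=l^2+\eta B(z_1,y),\qquad l\to z_2,\quad\|B\|=1,\quad\eta\to0 .
\]
Here $\eta>0$, because $l$ has zeros on $T$.
Use $(z_1,l)$ as coordinates on $T$.
The equation $\partial_lF=0$ has a solution $l=-\eta k_0(z_1)$ with $k_0$ bounded. Taylor's formula gives
\[
F=(l+\eta k_0)^2(1+\eta\omega)+\eta\varphi(z_1),
\]
where $\omega$ is bounded, $\varphi\ge0$, and $\varphi^*$ is the restriction of $B^*$ to $T\cap\{z_2=0\}$.
By (C1), $X$ contains no line or conic, so $\varphi^*\not\equiv0$.
For a large constant $K$, we get \eqref{normal} with
$\Sigma=(K+\omega)(l+\eta k_0)^2+\varphi$ and $l+\eta k=\sqrt{1-K\eta}\,(l+\eta k_0)$.

\smallskip
\noindent\emph{Order at least four.}
Normalize $a=|z|^2$. The quartic part $\Phi$ of $F^*$ is positive definite.
This is clear if $f^*$ is a multiple of $y^2$.
Otherwise $\Phi\ne0$ by (C2); a real root of $\Phi\ge0$ would be multiple,
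and by (C2) the function $F^*$ would change sign along it.

Let $z^\nu\to0$ minimize $F$ on a small fixed disc.
Write $F(z^\nu+w)=\sum c_\alpha w^\alpha$, and put
\[
\eps=\max_{|\alpha|\le3}|c_\alpha|^{1/(4-|\alpha|)} .
\]
Then $\eps>0$ and $\eps\to0$.
For a quadratic polynomial $u$, let $[u]$ be the Taylor polynomial of degree four in $\zeta$
of $\eps^{-4}u|_T$, where $z=z^\nu+\eps\zeta$.
The polynomials $P=[f]$ converge to a nonnegative $P^*$ with quartic part $\Phi$.
It is minimal at $0$ and is not homogeneous, so it has no real zero of order four.
If $P^*$ does not vanish on an ellipse, Lemma~\ref{lem:quartic}(I) shows that $F$ is a good sum.

Suppose $P^*$ vanishes on an ellipse. Then $P^*$ and $\Phi$ are squares.
By (C2) we may assume $f^*=y^2$, and so $P^*=\lambda^2$ with $\lambda=|\zeta|^2+\text{affine}$.
Let $\Lambda$ be the span of $1,\zeta_1,\zeta_2,|\zeta|^2$. The affine functions
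\[
\eps^2,\qquad\eps(z_1-z_1^\nu),\qquad\eps(z_2-z_2^\nu),\qquad y-h(z^\nu)-\nabla h(z^\nu)^T(z-z^\nu),
\]
restricted to $T$ and divided by $\eps^2$, converge to this basis of $\Lambda$.
Hence there is an affine function $l$ that minimizes $\eta=\|[f-l^2]\|$, and $\eta\to0$.
With the right sign, $\eps^{-2}l|_T\to\lambda$ and $l\to y$.
Also $\eta>0$, since $l$ has zeros on $T$ and, by (C2), a quadratic polynomial is determined by its $4$-jet on $T$.
The same fact gives $\|u\|\le C\|[u]\|$.
So $B=(f-l^2)/\eta$ is bounded.
By minimality, the limit $\beta$ of $[B]$ is a unit vector orthogonal to $\lambda\Lambda$.

We claim that $\beta$ does not vanish identically on the circle $\lambda=0$.
Otherwise $\beta=\lambda\mu$ with $\deg\mu\le2$.
Since $[B]$ is bounded, $B^*|_T$ has order at least four at $0$, and its quartic part is that of $\beta$.
This is divisible by $a$, so $B^*$ is a multiple of $y^2$ by (C2).
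Then $\mu\in\Lambda$, contradicting orthogonality.

By the Morse lemma there are coordinates $w$ on $T$, bounded and with bounded inverse,
in which $l=|w|^2-r^2$.
The ratio $r/\eps$ has a positive limit, and $w/r$ converges, as a function of $\zeta$,
to an invertible affine map that takes the circle $\lambda=0$ to the unit circle.
Now $F=(|w|^2-r^2)^2+\eta B|_T$.
Splitting $B|_T$ into its Taylor polynomial of degree four in $w$ and a remainder,
we see that Lemma~\ref{lem:quartic}(II) applies with $r$ in place of $\eps$. It yields \eqref{normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (C1)--(C3), as Lemma~\ref{lem:gen} allows.
If (a) holds, then by Theorem~\ref{thm:neg}(ii) and (C3) the curvature of $T$ never vanishes.
Each compact component has a point of positive curvature, so the curvature is positive everywhere.
By Hadamard's theorem the components are convex.

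If (b) holds, the curvature is nonnegative.
It changes sign at an ordinary parabolic point, so by (C3) it is positive.
Proposition~\ref{pro:local} gives a cone $\mc{Q}_j$ at each point of $T$,
whose elements are nonnegative on a neighborhood of that point in $T$.
Finitely many of these neighborhoods cover $T$.
The intersection of the corresponding cones is a projected spectrahedron.
It lies in $\mc{P}(T)$ and contains every quadratic that is positive on $T$.
So its closure is $\mc{P}(T)$, and Lemma~\ref{lem:dual} gives (a).
\end{proof}

\noindent{\it Remark:}
Theorem~\ref{thm:main} extends to the rational parameterizations of \cite[Section~4]{Nie}.
If $f_0$ is quadratic and positive on $T$, the convex hull of the image of $(f_1/f_0,\ldots,f_m/f_0)$
is an affine section of a linear image of the cone dual to $\mc{P}(T)$.

\begin{exm}
Let $g$ be a small generic quartic perturbation of $|x|^4-1$.
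Then $E(g)$ is convex, so it is quadratically representable, although no quadratic equation holds on it.
If $g$ is instead a small generic quartic perturbation of $(|x|^2+3)^2-16(x_1^2+x_2^2)$,
then $E(g)$ is a torus, and $\operatorname{conv}\{(x,xx^T):g(x)=0\}$ is not a projected spectrahedron.
\qed
\end{exm}

\section{Convex constraints in five or more variables}

Suppose finally that $n\ge5$. Convexity is still necessary, by Corollary~\ref{cor:convex},
but the other half of Theorem~\ref{thm:main} fails.

\begin{pro}\label{pro:five}
For each $n\ge5$ there is a nonempty open set of quartic polynomials $g$ for which
$E(g)$ is a compact convex hypersurface of positive curvature that is not quadratically representable.
\end{pro}

We need a quartic of a special shape. Its construction uses binomials associated with the
Choi--Lam quartic \cite{CL}, and a separating functional of the kind introduced by Blekherman \cite{Ble}.

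\begin{lemma}\label{lem:four}
There are a cubic form $c_0$ and a quadratic polynomial $r_0$ on $\re^4$ such that
$|\zeta|^4-c_0(\zeta)+r_0(\zeta)$ is positive and not SOS.
\end{lemma}

\begin{proof}
Consider
\[
p_0=(7-t_1^2-2t_2^2-3t_3^2)^2+(t_1t_2-t_3)^2+(t_2t_3-t_1)^2+4(t_1t_3-t_2)^2 .
\]
The three binomials vanish together only at $0$ and on
$\Gamma=\{t\in\{\pm1\}^3:t_1t_2t_3=1\}$. So $p_0>0$. Its quartic part is
\[
|t|^2(t_1^2+4t_2^2+9t_3^2)=A^2-q^2,\qquad
A=\tfrac12(2t_1^2+5t_2^2+10t_3^2),\quad q=\tfrac12(3t_2^2+8t_3^2).
\]
For a quartic $p$, put
\[
L(p)=\frac14\sum_{t\in\Gamma}p(t)+\sum_{i=1}^3\frac1i\,(\text{coefficient of }t_i^4\text{ in }p)-\frac17\,p(0).
\]
If $u$ is quadratic and $u_i$ is its coefficient of $t_i^2$, then
$u(0)=\frac14\sum_\Gamma u-u_1-u_2-u_3$.
Since $7=1+1+2+3$, the Cauchy--Schwarz inequality gives $L(u^2)\ge0$.
Direct evaluation gives $L(p_0)=0$ and $L(1)=6/7$.
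So $p_0-\delta$ is positive and not SOS for small $\delta>0$.
The same holds for $p_1=p_0-\delta+(t_4-q)^2$, as the substitution $t_4=q$ shows.
The cone of SOS quartics is closed, so it also holds for $p_1+(A+\delta't_4^2)^2-A^2$ with small $\delta'>0$.
This polynomial has quartic part $(A+\delta't_4^2)^2$, and a linear change of variables finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:five}]
Write $z=(z',z'')$ with $z'\in\re^4$. For a small fixed $\theta>0$, put
\[
g_0=(|x|^2-y)(1+|x|^2)+\theta c_0(z').
\]
For all quartics $g$ near $g_0$, the set $T=E(g)$ is a small smooth perturbation of a sphere.
So it is convex with positive curvature.
Suppose it is quadratically representable, and take $U$ from Lemma~\ref{lem:dual}.
Choose a point of $T$ near the origin at which the elements of $U$ are analytic.
In suitable coordinates \eqref{graph} at that point,
$h(z',0)=|z'|^2+\theta c_1(z')+O(|z'|^4)$ with $c_1$ close to $c_0$.
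Then $p=|\zeta|^4-c_1+r_0$ is not SOS, and $p\ge\delta(1+|\zeta|^4)$ for some $\delta>0$. Put
\[
f_\eps=\frac{y^2}{\eps^4}+\frac{|z'|^2-y}{\theta\eps^3}+r_0(z'/\eps).
\]
On $T\cap\{z''=0\}$ near $0$,
\[
f_\eps=p(z'/\eps)+O\big((|z'|+\eps)\,|z'/\eps|^4\big).
\]
For small $\eps$, this is positive on a fixed neighborhood of $0$.
Outside that neighborhood $y$ is bounded away from zero, and the term $y^2/\eps^4$ dominates.
So $f_\eps>0$ on $T\cap\{z''=0\}$.
By compactness, $f_\eps+N_\eps|z''|^2\in\mc{P}(T)$ for large $N_\eps$.
Lemma~\ref{lem:zoom}, with all weights equal to one, now shows that $p$ is SOS, a contradiction.
\end{proof}

\end{document}
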